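\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\alg}[1]{\texttt{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Ind}{I^{1}_{\epsilon+}}

\title{Multi-Objective Optimistic Optimization with Bounded Memory:\\ Three Objectives versus Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic multi-objective solvers such as \alg{MO-SOO} store their entire search tree. We ask how much of this storage is needed to approximate the whole Pareto front. We consider $m\ge2$ noiseless objectives on $[0,1]^n$ with a known Lipschitz constant, such that the solutions within $r$ of Pareto optimality can be covered by $O(r^{-d})$ cubes of side $r$, where $0<d<n$. All evaluated points go to an archive that the solver cannot read. With unlimited memory, the worst-case cost of an additive epsilon indicator of $\epsilon$ is $\Theta(\epsilon^{-d})$ evaluations. We prove that the exponent $d$ can be kept with $\epsilon^{-o(1)}$ bits of memory if and only if $m\le3$ and $d\ge m-1$. In that case, a deterministic algorithm uses $O(\log^2(1/\epsilon))$ bits and loses only a polylogarithmic factor. For $m\ge4$, a limit of $\epsilon^{-s}$ bits strictly raises the exponent, even for randomized solvers, whenever $s<\min\{d,\mu_m\}$, where $\mu_m\ge(\lfloor\sqrt m\rfloor-1)^2$ is explicit. This threshold is exact for $d\le\mu_m$: an optimal solver then needs, in exponent, as many bits as evaluations.
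\end{abstract}

\section{Introduction}

When a design is judged by several conflicting criteria, one seeks a set of solutions that represents all the best compromises, that is, the Pareto front. If the criteria are available only through point-wise evaluations, a solver must use earlier evaluations to decide where further ones are worthwhile. Solvers differ widely in how much they remember. Evolutionary methods keep a bounded population, often alongside an external archive that plays no part in the search. Optimistic methods~\cite{munos,sequool} keep a tree that records every evaluation.

Al-Dujaili and Suresh~\cite{mosoo} brought the optimistic approach to multi-objective problems with \alg{MO-SOO}. They bound its additive epsilon indicator by a term depending on the number of iterations, plus a constant $\Psi$ called the conflict dimension. This constant is the indicator of the $m$ objective-wise minimizers. Their later analysis of a scalarized method also has a constant offset~\cite{woo}. Reaching $\Psi$ takes almost no memory when the smoothness is known, since the objectives can be minimized one at a time (Remark~\ref{rem:psi}). To go below $\Psi$, a solver has to compare each cell with a whole front. Can it do so efficiently without storing the tree?

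We study this question for Lipschitz problems whose near-Pareto-optimal solutions have dimension $d$, with $0<d<n$. The best number of evaluations for accuracy $\epsilon$ is then of order $\epsilon^{-d}$. The answer depends on the number of objectives.
\begin{itemize}
\item For $m\le3$ and $d\ge m-1$, a memory of $O(\log^2(1/\epsilon))$ bits gives this rate up to logarithmic factors (Theorem~\ref{thm:ray}). The condition on $d$ holds whenever the front has the full dimension $m-1$.
\item For $m\ge4$, polynomial memory is necessary for every $d$ (Theorem~\ref{thm:four}). If $d\le(\lfloor\sqrt m\rfloor-1)^2$, no polynomial saving over storing the whole tree is possible at this rate.
\item For $d<m-1$, polynomial memory is necessary even with two or three objectives (Theorem~\ref{thm:sparse}).
\end{itemize}
Unlike \alg{MO-SOO}, our algorithms use the Lipschitz constant. The lower bounds are worst-case statements. They apply to randomized solvers that know all parameters, and they hold for problems in which each objective alone has near-optimality dimension zero, the most favorable case in~\cite{mosoo}.

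Earlier work on bounded archives asks what can be retained from a given stream of points~\cite{laumanns}. The benefit of pairing a small population with an external archive has been proved for particular algorithms on discrete benchmarks~\cite{bian}. Memory lower bounds are known for convex optimization in growing dimension~\cite{marsden} and for noisy single-objective Lipschitz bandits~\cite{lyu}. We know of no earlier memory bound of the present kind, where the dimension is fixed, evaluations are exact, and the difficulty comes from Pareto dominance.

Several of our tools are classical. The notions of gap and dimension follow~\cite{drugan,turgay}. Theorem~\ref{thm:front} is a baseline that combines Lipschitz branch-and-bound~\cite{evtushenko} with iterative deepening~\cite{korf}. The three-objective algorithm adapts the idea of free cuts in binary space partitions~\cite{paterson}; the special geometry of three objectives is also known to limit the number of scalarizations~\cite{dachert}. The lower bounds use the phase method of Borodin and Cook~\cite{borodin}. One construction resembles the data-reuse argument of Hong and Kung~\cite{hong}, and the other resembles the problem of listing the elements missing from a list~\cite{mckay}.

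Section~\ref{sec:bg} fixes the model, and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:conv} analyzes them, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:end} lists what remains open.

\section{Formal Background}\label{sec:bg}

All distances are in the maximum norm. Inequalities between vectors hold in every coordinate, and a scalar added to a vector is added to every coordinate. Implicit constants may depend on fixed parameters such as $n$ and $m$, but never on $\epsilon\in(0,1/2)$.

\subsection{Multi-Objective Optimization}

We minimize $\f:\X=[0,1]^n\to[0,1]^m$, where
\begin{equation}\label{eq:lip}
\|\f(\x)-\f(\x')\|\le\|\x-\x'\|\qquad\text{for all }\x,\x'\in\X.
\end{equation}

\begin{definition}[Additive epsilon indicator~\cite{zitzler}]
For a finite set $A\subset\X$,
\[
\Ind(A)=\max_{\x\in\X}\ \min_{\x'\in A}\ \max_j\big(f_j(\x')-f_j(\x)\big).
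\]
\end{definition}

Every point is weakly dominated by a Pareto optimal one, so the outer maximum may be restricted to the Pareto set. If $\x_j^*$ is a Pareto optimal minimizer of $f_j$, the conflict dimension of~\cite{mosoo} is $\Psi=\Ind(\{\x_1^*,\dots,\x_m^*\})$.

\begin{definition}[Gap]
The gap of a vector $\y$ is $\Delta(\y)=\max_{\x}\min_j(y_j-f_j(\x))$. The gap of a point $\x$ is $\Delta(\f(\x))\ge0$. We write $\X^r$ for the set of points with gap at most $r$.
\end{definition}

The function $\Delta$ is non-decreasing and satisfies $\Delta(\y+r)=\Delta(\y)+r$.

\subsection{Optimistic Optimization}

We use the tree whose nodes at depth $h$ are the dyadic cubes of side $2^{-h}$. A node is \emph{evaluated} at its center, and its value and gap are those of its center. It is \emph{expanded} by visiting and evaluating its $2^n$ children. A depth-first traversal needs only the address of the current node, which takes $O(h)$ bits. Throughout, $H=\lceil\log_2(2/\epsilon)\rceil$ and $M=2^H$.

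\subsection{Solvers with Bounded Memory}

\begin{definition}[Solver with $S$ bits and budget $v$]
The solver has a random seed and a state in $\{0,1\}^S$, initially independent of $\f$. At step $i\le v$, it chooses $\x^i$ as a function of $i$, the seed and the state. Its next state is a function of these and of $\f(\x^i)$. It is \emph{$\epsilon$-accurate} on a class of problems if, for every problem in the class, $\Ind(\{\x^1,\dots,\x^v\})\le\epsilon$ with probability at least $1/2$.
\end{definition}

As in \alg{MO-SOO}, every evaluated point counts toward the result. The size of the output therefore puts no constraint on $S$.

\section{Optimistic Optimization without the Tree}\label{sec:alg}

We first replace the stored tree by a stored front. We then show how to do without the front when $m\le3$.

\subsection{From the Tree to the Front}

The algorithm \alg{FRONT} makes passes $h=0,\dots,H$, starting from $A_{-1}=\emptyset$. Pass $h$ traverses the tree depth-first down to depth $h$. A node of depth $l<h$ and value $\y$ is expanded unless some vector of $A_{h-1}$ is less than $\y-2^{-l}$ in every coordinate. The values reached at depth $h$ are rounded up to multiples of $2^{-h}$ and inserted into $A_h$, of which only the minimal vectors are kept. After the pass, $A_{h-1}$ is erased.

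\subsection{The \alg{RAY} Algorithm}

Let $m\in\{2,3\}$. The \emph{rounded value} of a depth-$H$ node with value $\y$ has coordinates $\min\{\lfloor My_j\rfloor,M-1\}$. We call the first $m-1$ of them its \emph{position} and the last its \emph{height}. For $c\in\{0,\dots,M-1\}^{m-1}$, let $V(c)$ be the least height of a depth-$H$ node with position $c$, or $M$ if there is none. Put $W(c)=\min_{c'\le c}V(c')$. These arrays are never stored.

\begin{definition}[Owner]
Order the positions by $V$, breaking ties lexicographically. The owner $o(c)$ is the first position in this order among those $c'\le c$.
\end{definition}

Thus $V(o(c))=W(c)$, and
\begin{equation}\label{eq:owner}
o(c)\le c'\le c\quad\Longrightarrow\quad o(c')=o(c).
\end{equation}
The algorithm computes the owner of every position. It accesses $\f$ through two subroutines.

\medskip\noindent\alg{Scan}$(c,z)$, for $z\in\{0,\dots,M\}$, traverses the tree depth-first. It expands a node of depth $h<H$ exactly when its value is within $2^{-h}$ of the box
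\[
B(c,z)=\prod_{j<m}\Big[\frac{c_j}{M},\frac{c_j+1}{M}\Big]\times\Big[0,\frac{z+1}{M}\Big].
\]
By \eqref{eq:lip}, it evaluates every depth-$H$ node of position $c$ and height at most $z$. Hence it decides whether $V(c)\le z$, and if so it finds $V(c)$. Its number of evaluations, $\tau(c,z)$, is non-decreasing in $z$.

\medskip\noindent\alg{Least}$(T,z_0)$ returns the first position $c$ of a set $T$, together with $V(c)$, provided that $V(c)\le z_0$. Otherwise it returns nothing. It tries the budgets $\beta=1,2,4,\dots$ in turn. For each, it finds by binary search the largest $z\le z_0$, if any, for which scanning all of $T$ at height $z$ takes at most $\beta$ evaluations. Trials that would exceed $\beta$ are aborted. It stops once a completed trial has $z=z_0$ or finds a position with $V(c)\le z$.

\medskip
For $m=2$, \alg{RAY} calls \alg{Least}$(\{c\},W(c-1))$ for $c=0,\dots,M-1$, with $W(-1)=M$, and keeps only the current owner.

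Now let $m=3$. We draw the first coordinate of a position horizontally.

\begin{definition}[Ray]
If $o(a)=a$, the horizontal (vertical) ray of $a$ consists of the positions in its row (column) that it owns. A horizontal ray \emph{crosses} a rectangle $Q$ if it starts strictly to the left of $Q$ and contains a full row of $Q$. A vertical ray crosses $Q$ if it starts strictly below $Q$ and contains a full column of $Q$.
\end{definition}

By \eqref{eq:owner}, a ray is a segment starting at $a$. The \emph{record} of a rectangle $Q=I\times J$ has three entries:
\begin{itemize}
\item the owner $\alpha$ of its lower left corner, together with $V(\alpha)$;
\item the minimum $\xi_1$ of $\min I$ and the first coordinates of the starts of the horizontal rays meeting $Q$;
\item the corresponding number $\xi_2$ for $J$ and the vertical rays.
\end{itemize}
The record can be read off the owners along the left column and bottom row of $Q$. Define
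\[
Q^+=\big([\xi_1,\max I]\times J\big)\cup\big(I\times[\xi_2,\max J]\big).
\]

A \emph{sweep in $Q$} goes along a segment $c^1,c^2,\dots$ of a row or column of $Q$, in increasing order. Its current owner is initially $\alpha$. Let $T_i$ be the set of $c\in Q^+$ with $c\le c^i$ and, if $i>1$, with $c\not\le c^{i-1}$. At step $i$, the sweep calls \alg{Least}$(T_i,V(a))$, where $a$ is the current owner. It replaces $a$ by the returned position if that position comes earlier in the order.

\alg{RAY} obtains the record of the whole grid from \alg{Least}$(\{(0,0)\},M)$. It then processes the grid by the following recursion on rectangles $Q=I\times J$.
\begin{enumerate}
\item If $Q$ is a single row or column, sweep it and return.
\item Sweep the rightmost column of $Q$ to learn whether a horizontal ray crosses $Q$. If one does, halve $J$. Otherwise, halve $I$.
\item For each half in turn, compute its record by two sweeps in $Q$, and process it.
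\end{enumerate}

\subsection{A Worked Example}

Let $M=4$, with $V(0,0)=3$, $V(3,0)=2$, $V(0,2)=1$, $V(2,3)=0$, and $V=4$ elsewhere. With row $0$ at the bottom,
\[
W=\begin{pmatrix}1&1&0&0\\1&1&1&1\\3&3&3&2\\3&3&3&2\end{pmatrix}.
\]
No ray crosses the whole grid, so it is split into a left and a right half. The horizontal ray of $(0,2)$ crosses the right half, which is therefore split into a lower and an upper quarter. This keeps the ray in one piece. The same ray stops the vertical ray of $(3,0)$ at $(3,1)$. The upper quarter thus has $\xi_2=2$, and its sweeps never revisit rows $0$ and $1$.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Assumptions}

For $0\le d\le n$ and $C\ge1$, the class $\F(d,C)$ consists of the problems $\f:\X\to[0,1]^m$ with the following properties.
\begin{itemize}
\item[A1] \textbf{(Lipschitz continuity)} Inequality \eqref{eq:lip} holds.
\item[A2] \textbf{(Pareto near-optimality dimension)} For every $r\in(0,1]$, the set $\X^r$ can be covered by $Cr^{-d}$ cubes of side $r$.
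\end{itemize}
By A2,
\begin{equation}\label{eq:count}
\#\{\text{nodes of depth $h$ with gap at most }3\cdot2^{-h}\}=O(2^{dh}).
\end{equation}
The Pareto front is a Lipschitz image of a subset of $\X^r$, so a front of box dimension $m-1$ forces $d\ge m-1$. We say that $f_j$ has \emph{near-optimality dimension zero} if the single-objective problem $f_j$ satisfies A2 with $d=0$. Neither algorithm uses $d$ or $C$.

\subsection{Finite-Time Performance}

\begin{thm}[\alg{FRONT}]\label{thm:front}
On $\F(d,C)$, \alg{FRONT} attains $\Ind\le\epsilon$ with $O(\epsilon^{-\min\{d,m-1\}}\log(1/\epsilon))$ bits. It makes $O(\epsilon^{-d})$ evaluations if $d>0$, and $O(\log^2(1/\epsilon))$ if $d=0$.
\end{thm}

\begin{proof}
Every stored vector is at least the value of an evaluated point. By A1, a node containing a Pareto optimal point is therefore never pruned. Hence, for every $\x$, some vector of $A_h$ is at most $\f(\x)+2^{1-h}$. Taking $h=H$ proves accuracy.

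The same property of $A_{h-1}$ shows that a node of depth $l<h$ expanded in pass $h$ has gap at most $2^{-l}+2^{2-h}\le3\cdot2^{-l}$. By \eqref{eq:count}, pass $h$ makes $O(\sum_{l\le h}2^{dl})$ evaluations and reaches $O(2^{dh})$ nodes of depth $h$. Moreover, $A_h$ is always an antichain in a grid, so it has at most $(2^h+1)^{m-1}$ elements. Each takes $O(H)$ bits.
\end{proof}

\begin{remark}\label{rem:psi}
Suppose that every objective has near-optimality dimension zero. Running \alg{FRONT} on each objective separately evaluates a point within $\epsilon$ of every $\x_j^*$. This gives $\Ind\le\Psi+\epsilon$ with $O(\log^2(1/\epsilon))$ evaluations and $O(\log(1/\epsilon))$ bits.
\end{remark}

To analyze \alg{RAY}, give each position the weight $w(c)=\tau(c,W(c))$. We bound the total weight, then the cost of a sweep, and then the number of sweeps that pay for a given position.

\begin{lem}\label{lem:weight}
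$\sum_c w(c)=O(HM^{\max\{d,m-1\}})$.
\end{lem}

\begin{proof}
Every $\y\in B(c,W(c))$ has $\Delta(\y)\le2/M$. Otherwise, by A1, some depth-$H$ node has value less than $\y-1/M$. Its position is at most $c$ and its height is below $W(c)$, a contradiction.

A node of depth $h<H$ expanded by \alg{Scan}$(c,W(c))$ therefore has gap at most $2^{-h}+2/M\le2\cdot2^{-h}$. By \eqref{eq:count}, there are $O(2^{dh})$ such nodes. Each is expanded for $O(2^{(H-h)(m-1)})$ positions $c$. Summing over $h$, and adding one evaluation of the root per position, gives the bound.
\end{proof}

\begin{lem}\label{lem:sweep}
\alg{Least}$(T,z_0)$ makes $O(H\sum_{c\in T}\tau(c,z^*))$ evaluations, where $z^*=\min\{z_0,\min_TV\}$. A sweep in $Q$ finds $o(c^i)$ at step $i$ and makes $O(H\sum_{c\in Q^+}w(c))$ evaluations in total.
\end{lem}

\begin{proof}
Budget $\beta$ costs $O(H\beta)$ evaluations. Once $\beta\ge\sum_{c\in T}\tau(c,z^*)$, a trial with $z\ge z^*$ is completed and \alg{Least} stops. This proves the first claim.

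Next we show that the owner $a$ of any $c\in Q$ lies in $Q^+\cup\{\alpha\}$. If $a_1<\min I$ and $a_2<\min J$, then $a=\alpha$ by \eqref{eq:owner}. If $a_1<\min I$ and $a_2\in J$, then $a$ owns $(\min I,a_2)$ by \eqref{eq:owner}. Its horizontal ray thus meets $Q$, so $a_1\ge\xi_1$. The case $a_1\in I$, $a_2<\min J$ is symmetric, and in the remaining case $a\in Q$.

It follows that $o(c^1)\in T_1\cup\{\alpha\}$. For $i>1$, \eqref{eq:owner} gives $o(c^i)\in T_i\cup\{o(c^{i-1})\}$. All these candidates are at most $c^i$, so the sweep is correct, and its $i$th call has $z^*=W(c^i)$. For $c\in T_i$ we have $W(c^i)\le W(c)$, and so $\tau(c,z^*)\le w(c)$. Finally, the sets $T_i$ are disjoint subsets of $Q^+$.
\end{proof}

\begin{lem}\label{lem:load}
Each position lies in $Q^+$ for $O(H^3)$ rectangles $Q$ of the recursion.
\end{lem}

\begin{proof}
A horizontal and a vertical ray cannot both cross $Q$. They would share a position and hence an owner, which would lie both in a row of $Q$ and strictly below $Q$. By step~2, a ray that crosses $Q$ therefore meets only one of its halves.

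A ray that meets $Q$ without crossing it has an endpoint in $Q$. Rectangles of equal recursion depth are disjoint, so at most two of them contain an endpoint. The number of rectangles met by a ray thus grows by at most two from one depth to the next. The depth is at most $2H$, so a ray meets at most $4H+1$ rectangles of any one depth.

Fix a position $c$ and one of the $(H+1)^2$ possible shapes $(|I|,|J|)$. The shape determines the depth. Consider the rectangles of this shape with $c\in[\xi_1,\max I]\times J$. They share the same dyadic interval $J$, and each contains $c$ or lies to its right. If there are at least two, the rightmost one has $\xi_1\le c_1<\min I$. It is then met by a horizontal ray whose start has first coordinate at most $c_1$, and this ray meets all the others. So there are at most $4H+1$ of them. The vertical part of $Q^+$ is treated in the same way.
\end{proof}

\begin{thm}[\alg{RAY}]\label{thm:ray}
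Let $m\in\{2,3\}$. On $\F(d,C)$, \alg{RAY} attains $\Ind\le\epsilon$ with $O(\log^2(1/\epsilon))$ bits and
\[
O\big(\epsilon^{-\max\{d,m-1\}}\log^5(1/\epsilon)\big)
\]
evaluations.
\end{thm}

\begin{proof}
For $m=3$, each rectangle takes at most five sweeps, so Lemmas~\ref{lem:weight}--\ref{lem:load} bound the evaluations. The stack has $O(H)$ frames of $O(H)$ bits. The subroutines need $O(H)$ further bits, since each $T_i$ is described by a constant number of coordinates and every counter is polynomial in $M$. For $m=2$, the call at $c$ has $z^*=W(c)$, and Lemmas~\ref{lem:weight} and~\ref{lem:sweep} suffice.

In both cases the owner of every position is computed, so every owner $a$ is returned by \alg{Least} at some time. If $V(a)<M$, that call evaluates a node with rounded value $(a,V(a))$. Given $\x$, let $(c,z)$ be the rounded value of a depth-$H$ node containing it, and let $a=o(c)$. Then $(a,V(a))\le(c,z)$. Some evaluated point therefore has value at most $\f(\x)+2/M\le\f(\x)+\epsilon$.
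\end{proof}

\section{Lower Bounds}\label{sec:lower}

The hard problems contain many regions that are costly to search. Most of them are dominated and could be skipped, but the evidence for this is costly to find again once it has been forgotten. We describe this situation as a game and then realize the game by Lipschitz objectives. Throughout this section, $m\ge2$ and $0<d<n$.

\subsection{A Search Game}

\begin{definition}[Gate game]
There are $N$ \emph{sites} and $k$ types of \emph{gates}. Each site is guarded by one gate of each type, and each gate guards $D$ sites. Each site has $L$ \emph{slots}. Each gate has a list of $G$ \emph{locations}, and different lists may overlap.

The following choices are independent. Each site hides a \emph{needle} in a uniformly random slot. Each gate is \emph{open} with probability $p$; otherwise it places a \emph{witness} at a uniformly random location of its list. A site is \emph{live} if all its gates are open.

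Probing a slot reveals whether it holds the needle; if it does, the site is \emph{found}. Probing a location reveals which gates have a witness there.
\end{definition}

An outcome is \emph{regular} if no two witnesses share a location and the number of live sites lies in $[p^kN/2,\,2p^kN]$. A site shares a gate with at most $kD$ sites, so this number has variance at most $kDp^kN$. By Chebyshev's inequality, it leaves the interval with probability at most
\begin{equation}\label{eq:cheb}
4kD/(p^kN).
\end{equation}

\begin{lem}\label{lem:game}
Let $q,t$ be positive integers with $\Gamma:=pq/(Lt)\ge1$. Run a deterministic strategy, with unlimited memory, for at most $q$ probes. Call a gate \emph{special} if more than $G/2$ of its locations were probed, or if it guards more than $\Gamma$ found sites. With probability at least $1-2e^{-t}$:
\begin{itemize}
\item[(i)] at most $7q/L$ sites are found;
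\item[(ii)] at most $(28k+1)pq/L$ found sites are live and have a non-special gate.
\end{itemize}
\end{lem}

\begin{proof}
At most $2q/L$ sites are first found after more than $L/2$ of their slots have been probed. Any other probe finds a new site with conditional probability at most $2/L$. The number $Y$ of sites found by such probes satisfies $\mathbb E e^Y\le e^{4q/L}$. Hence $Y\le4q/L+t$ except with probability $e^{-t}$. Since $t\le q/L$, this gives (i).

Now condition on the probes and answers, and let $Y_0$ be the number of found sites. This event constrains each gate and each needle separately, so the gates remain independent. A non-special gate is open with conditional probability at most $p/(p+(1-p)/2)\le2p$.

Let $Y_1$ be the sum, over the open non-special gates, of the number of found sites they guard. Each term is at most $\Gamma$, and the sum over all gates is $kY_0$. From $e^x-1\le2x$ on $[0,1]$ we get $\mathbb E e^{Y_1/\Gamma}\le e^{4pkY_0/\Gamma}$. So $Y_1\le4pkY_0+\Gamma t$ except with probability $e^{-t}$. Together with (i), this gives (ii).
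\end{proof}

\subsection{From the Game to a Multi-Objective Problem}

We use a standard Cantor coding. Given an integer $n'$ and a \emph{rate} $0<a<n'$, put $\beta=2^{-n'/a}<1/2$. Map a binary string $u$ to $\varphi(u)\in[0,1]^{n'}$ by letting a one in bit $i$ add $(1-\beta)\beta^{\lceil i/n'\rceil-1}$ to coordinate $i\bmod n'$. If $u$ and $u'$ first differ in bit $i$, then
\[
(1-2\beta)\beta^{\lceil i/n'\rceil-1}\le\|\varphi(u)-\varphi(u')\|\le\beta^{\lceil i/n'\rceil-1}.
\]
Let $\psi(u)\in\mathbb R^{n'+1}$ be $\varphi(u)$ with one coordinate appended so that the coordinates sum to zero. Then
\begin{equation}\label{eq:psi}
\|\psi(u)-\psi(u')\|\asymp\max_j\big(\psi_j(u)-\psi_j(u')\big)\asymp2^{-i/a}.
\end{equation}

For a small constant $\zeta>0$, to be chosen later, set
\[
\ell=\lfloor(1-\zeta)d\log_2(1/\epsilon)\rfloor,\quad E=2^\ell,\quad R=2^{-\ell/d},\quad\theta=R/\epsilon\asymp\epsilon^{-\zeta},\quad p=\theta^{-(n-d)/k}.
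\]
A \emph{label} consists of a type, written with a constant number of bits, followed by $\ell$ further bits. A rescaled coding of rate $d$ places the labels in $[1/4,3/4]^n$. Labels of different types are at distance $\asymp1$. Labels of the same type that first differ in bit $i$ of the $\ell$ are at distance $\asymp2^{-i/d}$.

\begin{definition}[Layout]
A layout gives each site $E/N$ of the labels of type $0$, and gives the locations distinct labels of types $1,\dots,k$. It assigns a vector of $\mathbb R^m$ to each site and each location, and a \emph{witness vector} to each gate. All these vectors have norm $O(1)$. For a constant $\kappa>0$ and some $\rho\in[R,1]$, we require:
\begin{itemize}
\item[L1] The map from a label to the vector of its site or location is $O(1)$-Lipschitz.
\item[L2] Locations are $\Omega(\rho)$ apart. The witness vector of a gate is within $O(\rho)$ of the vector of each of its locations.
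\item[L3] Let a site have vector $\y$. The witness vectors of its gates are at most $\y-\kappa R$. Every other site vector or witness vector exceeds $\y$ by at least $\kappa R$ in some coordinate. Every location vector is at least $\y$ in some coordinate.
\end{itemize}
\end{definition}

Surround each label of type $0$ by a closed cube of radius $c_0R$, where $c_0$ is a small constant. The slots of a site are disjoint open cubes of radius $2\epsilon$ packed into its cubes. Thus
\begin{equation}\label{eq:L}
L\asymp E\theta^n/N,\qquad p^kNL\asymp\epsilon^{-d}.
\end{equation}

\begin{lem}\label{lem:real}
Fix a layout and let $\epsilon$ be small. Each outcome of the game determines a function $\f:\X\to\mathbb R^m$ whose norm and Lipschitz constant are $O(1)$, and one probe suffices to answer any evaluation of $\f$. If the outcome is regular, then:
\begin{itemize}
\item[(i)] $\f$ satisfies A2, and each objective has near-optimality dimension zero, with constants $O(1)$;
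\item[(ii)] every set with $\Ind\le\epsilon$ meets the slot of the needle of every live site.
\end{itemize}
\end{lem}

\begin{proof}
Add $m$ \emph{anchors}, which are labels of new types. Anchor $j$ has a vector equal to $-K$ in coordinate $j$ and $K$ elsewhere, for a large constant $K$. Let $Z$ be the union of the site cubes, the locations and the anchors. The assigned vectors define an $O(1)$-Lipschitz function on $Z$ that is constant on each site. Extend it coordinate-wise to a Lipschitz function on $\X$. This extension does not depend on the outcome.

For each needle, subtract $(2\epsilon-\|\x-\z\|)_+$, where $\z$ is the center of its slot. For each location $\z$ that holds a witness, add $(1-\|\x-\z\|/(c_0\rho))_+$ times the witness vector minus the location vector. If several witnesses share a location, use the first. For small $c_0$, the open sets on which these changes can occur are disjoint, and the one around a location contains no other point of $Z$. So one probe answers an evaluation, and the resulting function $\mathbf g$ is $\Lambda$-Lipschitz with $\Lambda=O(1)$.

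Define $\f(\x)=\mathbf g(\x)+(\Lambda+1)\operatorname{dist}(\x,Z)$. If $\z$ is a point of $Z$ nearest to $\x$, then
\begin{equation}\label{eq:proj}
\f(\x)\ge\f(\z)+\|\x-\z\|.
\end{equation}

(i) By \eqref{eq:proj}, $\X^r$ lies within distance $r$ of $Z\cap\X^r$, so it suffices to cover the latter. We may assume $4\epsilon\le\kappa R$. By L3, every point of a site that is not live has gap at least $\kappa R-2\epsilon\ge\kappa R/2$. There are three ranges of $r$.
\begin{itemize}
\item If $r\ge\kappa R/2$, group the labels by type and by their first $\lceil d\log_2(1/r)\rceil$ bits. This covers $Z$ by $O(r^{-d})$ sets of diameter $O(r)$.
\item If $\epsilon\le r<\kappa R/2$, only the locations, anchors and live sites matter. The locations and anchors need $O(E)=O(r^{-d})$ cubes. The live sites need $O(p^kE(R/r)^n)=O(\epsilon^{n-d}r^{-n})=O(r^{-d})$.
\item If $r<\epsilon$, a point of a site with gap at most $r$ lies within $r$ of the center of its needle. So $O(E)=O(r^{-d})$ cubes suffice.
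\end{itemize}
For large $K$, the value of $f_j$ at anchor $j$ is at least $2$ below its value at every other point of $Z$. By \eqref{eq:proj}, for $r\le1$, all $r$-optimal points of $f_j$ lie within $r$ of this anchor.

(ii) Let a live site have vector $\y$. The center of its needle has value $\y-2\epsilon$, so the set contains some $\x$ with $\f(\x)\le\y-\epsilon$. By \eqref{eq:proj}, a nearest point $\z\in Z$ also satisfies this inequality. By L3 and the choice of the anchors, $\z$ lies in the slot of this needle. That slot is in the interior of $Z$, so $\x=\z$.
\end{proof}

A fixed affine rescaling of $\f$ gives A1 and the range $[0,1]^m$. It changes gaps and accuracies by a constant factor only. For a suitable constant $C$, we may therefore regard the regular outcomes as problems of $\F(d,C)$.

\begin{lem}\label{lem:phase}
Let $s>0$ and $t=\lceil\epsilon^{-s}\log(1/\epsilon)\rceil$. Fix a layout whose outcome is regular with probability $1-o(1)$. Suppose that, for some $q\le E$, every deterministic strategy with $q$ probes finds $O(pq/L)$ live sites with probability at least $1-2e^{-t}$. Then, for small $\epsilon$, a solver with $S=O(\epsilon^{-s})$ bits that is $\epsilon$-accurate on the regular outcomes has budget
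\[
v=\Omega\big(\epsilon^{-d-\zeta(n-d)/k}\big).
\]
\end{lem}

\begin{proof}
We may assume $v\le\epsilon^{-n}$. By averaging, fix a seed for which, with probability at least $1/2-o(1)$, the outcome is regular and the solver succeeds.

Divide the run into $\lceil v/q\rceil$ phases of at most $q$ evaluations. Each pair of a phase and a starting state defines a deterministic strategy. By a union bound, all these strategies find $O(pq/L)$ live sites, except with probability $2v2^Se^{-t}=o(1)$. So there is a regular outcome on which the solver succeeds and every phase finds $O(pq/L)$ live sites.

By Lemma~\ref{lem:real}(ii), every live site is found in some phase. Therefore $p^kN/2=O(p(v+q)/L)$, and \eqref{eq:L} gives $v+q=\Omega(\epsilon^{-d}/p)$. The claim follows because $q\le E\le\epsilon^{-d}$ and $p\asymp\epsilon^{\zeta(n-d)/k}$.
\end{proof}

\subsection{Four or More Objectives}

With four objectives, one gate can be addressed by the first two objectives and another by the last two. The pairs of gates that share a site can then form an expander, so that any small set of remembered gates settles few sites. We give the construction for $k\ge2$ groups of objectives.

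Let $U=2^\nu$. Call distinct strings $w_1,\dots,w_D\in\mathbb F_2^\nu$ \emph{$\lambda$-biased} if every nontrivial character has average at most $\lambda$ in absolute value over them. As in~\cite{alon}, such strings can be chosen at random. By Hoeffding's inequality and a union bound, they exist if
\begin{equation}\label{eq:bias}
2Ue^{-\lambda^2D/2}+D^2/U<1.
\end{equation}
The sites are the tuples $(u_1,\dots,u_k)\in(\mathbb F_2^\nu)^k$ such that $u_1+\dots+u_k=w_\gamma$ for some $\gamma$. The gate of type $i$ of a site is its tuple with $u_i$ omitted. There are $U^{k-1}$ gates of each type, each guards $D$ sites, and $N=DU^{k-1}$.

\begin{lem}\label{lem:exp}
If a set $\mathcal B$ of gates has $|\mathcal B|<(\lambda U)^{k-1}$, then at most $2\lambda D|\mathcal B|$ sites have all their gates in $\mathcal B$.
\end{lem}

\begin{proof}
Suppose there are more. Starting from these sites, repeatedly pick a gate that guards at least one and at most $2\lambda D$ of the remaining sites, and delete those sites. Each gate of $\mathcal B$ is picked at most once. A nonempty set $\Sigma$ therefore remains, in which each gate guards either no site or more than $2\lambda D$ sites. Let $P\subset(\mathbb F_2^\nu)^{k-1}$ be the set of gates of type $k$ of $\Sigma$.

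Take a line that meets $P$, obtained by fixing all of $u_1,\dots,u_{k-1}$ except $u_i$. The sites of $\Sigma$ with these fixed entries form a bipartite graph between the set $A$ of their values $u_i$ and the set $A'$ of their values $u_k$. The vertices correspond to gates of types $k$ and $i$, so all degrees exceed $2\lambda D$. The graph thus has more than $2\lambda D\max\{|A|,|A'|\}$ edges.

On every edge, $u_i+u_k$ lies in a fixed translate of $\{w_1,\dots,w_D\}$. By Fourier expansion and Parseval's identity, the number of edges is at most
\[
D\big(|A||A'|/U+\lambda\sqrt{|A||A'|}\big).
\]
Comparing the two bounds gives $|A|>\lambda U$. So every axis-parallel line that meets $P$ contains more than $\lambda U$ of its points. Induction on the number of coordinates gives $|P|\ge(\lambda U)^{k-1}$, which contradicts $P\subset\mathcal B$.
\end{proof}

For $m\ge4$, define
\[
\mu_m=\max_{2\le k\le m/2}(k-1)(\lfloor m/k\rfloor-1)\ \ge\ (\lfloor\sqrt m\rfloor-1)^2.
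\]
For example, $\mu_4=1$, $\mu_6=2$ and $\mu_9=4$.

\begin{thm}[Four or more objectives]\label{thm:four}
Let $m\ge4$, $0<d<n$ and $0<s<\min\{d,\mu_m\}$. There are $C,\eta>0$, depending only on $n,m,d,s$, such that for all small $\epsilon$, every solver with at most $\epsilon^{-s}$ bits that is $\epsilon$-accurate on $\F(d,C)$ has budget $\Omega(\epsilon^{-d-\eta})$. This remains true if the class is restricted to problems whose objectives all have near-optimality dimension zero.
\end{thm}

\begin{proof}
\emph{Parameters.} Let $k$ attain $\mu_m$, and put $b=\lfloor m/k\rfloor$. Choose $a<b-1$ with $s<(k-1)a\le d$, and let $\psi$ be the coding of rate $a$ into $\mathbb R^b$. Put $\lambda=p^2\theta^{-n}$. Let $D$ be the power of two in $[\lambda^{-3},2\lambda^{-3})$, and set $\nu=\lfloor a(\ell-\log_2D)/d\rfloor$.

Each of $p$, $\lambda$ and $1/D$ is $\epsilon^{\Theta(\zeta)}$, whereas $U=\epsilon^{-a+O(\zeta)}$. Take $t$ as in Lemma~\ref{lem:phase}. We can then fix $\zeta$ so small that, for small $\epsilon$, inequality \eqref{eq:bias} holds, the bound \eqref{eq:cheb} is $o(1)$, and
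\begin{equation}\label{eq:small}
9kt/p<(\lambda U)^{k-1}.
\end{equation}

\emph{Layout.} Read the $\ell$ bits of a label as an index $\gamma$ of $\log_2D$ bits, then $k-1$ strings of $\nu$ bits interleaved bit by bit, and then filler bits. They fit because $(k-1)a\le d$.

A label of type $0$ belongs to the site whose entries $u_1,\dots,u_{k-1}$ are these strings and whose sum is $w_\gamma$. The vector of this site is
\[
D^{-1/d}\big(\psi(u_1),\dots,\psi(u_k)\big).
\]
A label of type $i\ge1$ is a location of the gate of type $i$ named by its $k-1$ strings. Its vector is given by the same formula, with every coordinate of block $i$ replaced by $-b$. The witness vector of the gate is this vector minus $\kappa R$. If $kb<m$, pad all vectors with copies of their first coordinate. The lists of locations are disjoint and have size $G=E/U^{k-1}$. Hence the outcome is regular with probability $1-o(1)$.

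To check L1, take two labels of the same type that first differ in bit $i$. If $i\le\log_2D$, their vectors differ by $O(D^{-1/d})=O(2^{-i/d})$. Otherwise they have the same $\gamma$. All their strings, including $u_k$ for a site, then agree in the first $\min\{\nu,\lfloor(i-1-\log_2D)/(k-1)\rfloor\}$ bits. By \eqref{eq:psi}, their vectors differ by
\[
O\big(D^{-1/d}\,2^{-(i-\log_2D)/((k-1)a)}\big)=O(2^{-i/d}).
\]
Labels of different types are at distance $\asymp1$, so L1 holds. L2 holds with $\rho=R$.

For L3, note that $D^{-1/d}2^{-\nu/a}\ge R$. By \eqref{eq:psi}, we can choose $\kappa$ so that the block of any string exceeds the block of any other string by at least $2\kappa R$ in some coordinate. This gives the conditions on site vectors and witness vectors. The condition on location vectors holds because every block that was not replaced sums to zero.

\emph{One phase.} Take $q=tG$, which is at most $E$ by \eqref{eq:small}. By \eqref{eq:L},
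\[
\Gamma=pG/L\asymp pD\theta^{-n}=\lambda D/p,
\]
which tends to infinity. Assume the conclusions of Lemma~\ref{lem:game}. Since the lists are disjoint, the number of special gates is at most
\[
\frac{2q}{G}+\frac{7kq}{L\Gamma}=2t+\frac{7kt}{p}\le\frac{9kt}{p}.
\]
By \eqref{eq:small} and Lemma~\ref{lem:exp}, at most $18k\lambda Dt/p=O(\Gamma t)=O(pq/L)$ sites have only special gates. Lemma~\ref{lem:game}(ii) bounds the other live sites found. Lemma~\ref{lem:phase} now gives the theorem with $\eta=\zeta(n-d)/k$.
\end{proof}

\subsection{Fronts of Low Dimension}

The condition $d\ge m-1$ for the optimality of \alg{RAY} is also necessary. To show this, we use one gate per site and let all gates share their locations.

\begin{thm}[Low dimension]\label{thm:sparse}
Let $m\ge2$, $0<d<\min\{n,m-1\}$ and $0<s<\frac d3\big(1-\frac d{m-1}\big)$. Then the conclusions of Theorem~\ref{thm:four} hold.
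\end{thm}

\begin{proof}
Choose $a\in(d,m-1)$ with $s<\frac d3(1-d/a)$, and let $\psi$ be the coding of rate $a$ into $\mathbb R^m$. Put
\[
k=D=1,\quad\nu=\lfloor\ell/3\rfloor,\quad N=2^\nu,\quad G=2^{\ell-\lceil\nu d/a\rceil},\quad\rho=G^{-1/d}.
\]
Site $u\in\{0,1\}^\nu$ receives the labels of type $0$ that begin with $u$, and has vector $\rho\psi(u)$. Its gate has witness vector $\rho\psi(u)-\kappa R$. All gates share the $G$ labels of type $1$ that vanish after bit $\log_2G$. These locations have vector $0$.

Since $N\le G$, distinct sites and distinct locations are $\Omega(\rho)$ apart. All vectors have norm $O(\rho)$, so L1 and L2 hold. Since $\rho2^{-\nu/a}\ge R$, L3 follows for small $\kappa$ from \eqref{eq:psi} and the fact that the coordinates of $\psi(u)$ sum to zero.

Two witnesses collide with probability at most $N^2/G\le2N^{-(1-d/a)}=o(1)$. For small $\zeta$, the bound \eqref{eq:cheb} is also $o(1)$. Take $t$ as in Lemma~\ref{lem:phase} and $q=G/2$. By \eqref{eq:L},
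\[
\Gamma=\frac{pG}{2Lt}\asymp\frac{p\,\theta^{-n}N^{1-d/a}}{t}.
\]
As $N\asymp\epsilon^{-(1-\zeta)d/3}$, this tends to infinity for small $\zeta$. No gate is special, because $q=G/2$ and $D=1\le\Gamma$. Lemmas~\ref{lem:game} and~\ref{lem:phase} complete the proof.
\end{proof}

\subsection{The Memory Exponent}

\begin{remark}
For large $C$, even unlimited memory cannot lower the exponent $d$. This is the usual needle argument. In the construction of Lemma~\ref{lem:real}, take $R$ to be a large constant multiple of $\epsilon$, with no gates and a single site. That site has $L\asymp\epsilon^{-d}$ slots, and $v$ evaluations find its needle with probability at most $v/L$.
\end{remark}

Let $s^*$ be the infimum of those $s>0$ such that, for every $C$, there are $\epsilon$-accurate solvers on $\F(d,C)$ with $O(\epsilon^{-s})$ bits and budget at most $\epsilon^{-d-o(1)}$. Theorems~\ref{thm:front}--\ref{thm:sparse} give the following classification.

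\begin{cor}
Let $m\ge2$ and $0<d<n$. Then $s^*=0$ if and only if $m\le3$ and $d\ge m-1$. For $m\ge4$,
\[
\min\{d,\mu_m\}\le s^*\le\min\{d,m-1\}.
\]
In particular, $s^*=d$ whenever $d\le\mu_m$. The ratio of the two bounds is $1-O(m^{-1/2})$, uniformly in $d$.
\end{cor}

\section{Conclusion}\label{sec:end}

For Lipschitz problems with a known constant, an indicator bound with offset $\Psi$ needs almost no memory. The memory needed to remove the offset at the optimal rate depends on the number of objectives. With two or three objectives and $d\ge m-1$, polylogarithmic memory is enough. In every other case with $m\ge2$ and $0<d<n$, polynomial memory is necessary. In these cases, a solver whose state is a population of polylogarithmic size and precision cannot attain the optimal worst-case exponent, however large its write-only archive.

Three questions remain open. We have not determined $s^*$ exactly for $m\ge4$ and $d>\mu_m$, or for $m\le3$ and $d<m-1$. The penalty $\eta$ has not been optimized, so the full trade-off between memory and evaluations is unknown. Finally, \alg{RAY} uses the Lipschitz constant, and we do not know whether a solver with equally little memory can work without it, as \alg{MO-SOO} does.

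\end{document}
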